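# Matrix moments in correlated normal variables and concentration at the Tracy–Widom scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a centered Gaussian matrix with arbitrarily correlated entries. We bound all central matrix moments of $YY'$ in the Loewner order by explicit scalar moments. It follows that the upper tail of $\|YY'\|$ obeys, in every dimension, the large deviation exponent of the white Wishart matrix with the same variance parameters. The prefactor is twice the effective rank of $\mathbb E(YY')$.

The second part treats symmetric $(r\times r)$-matrices. We prove a Bernstein type inequality with the Tracy–Widom exponent $3/2$ for Gaussian matrices, and for sums of independent square integrable matrices bounded from above. For a Gaussian matrix whose upper edge is regular, the largest eigenvalue lies within $O(\delta^{2/3})$ in $L^2$ of the edge predicted by free probability, provided $\delta=v^2\log(e+rv^2)\le1$. Here $v^2$ is the norm of the covariance of the entries. No independence or decay of correlations is assumed in the Gaussian results.

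## 1 Introduction

We write $\mathbb S_r$ for the real symmetric $(r\times r)$-matrices, with the Loewner order $\le$. The operator norm is $\|\cdot\|$, and $\langle A,B\rangle_F=\mathrm{Tr}(A'B)$. For a random matrix $Y$ with square integrable entries we set
$$v(Y)^2:=\sup_{\|B\|_F\le1}\mathrm{Var}\,\langle Y,B\rangle_F .$$
This is the largest eigenvalue of the joint covariance matrix of the entries.

Let $Y$ be a nonzero centered Gaussian $(r\times N)$-matrix, scaled so that $v(Y)\le1$. Put
$$\mathcal W:=YY',\qquad P:=\mathbb E(\mathcal W),\qquad a:=\|P\|,\qquad b:=\|\mathbb E(Y'Y)\|,\qquad \rho:=\mathrm{Tr}(P)/a .$$
For instance, if the columns are independent with covariances $P_i\le I$, then $a=\|\sum_iP_i\|$ and $b=\max_i\mathrm{Tr}(P_i)$.

When the entries are independent standard normal variables, $\mathcal W$ is a white Wishart matrix and $(a,b)=(N,r)$. Its largest eigenvalue is described by
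$$\lambda_\pm:=(\sqrt a\pm\sqrt b)^2,\qquad I_{a,b}(x):=\frac12\int_{\lambda_+}^x\frac{\sqrt{(y-\lambda_+)(y-\lambda_-)}}{y}\,dy. \tag{1}$$
As $a$ and $b$ grow proportionally, $\lambda_{\max}(\mathcal W)$ has Tracy–Widom fluctuations of order $a^{1/3}$ around $\lambda_+$ [16]. Its upper large deviations have exponent $I_{a,b}$ [13]. Gaussian concentration only gives the larger scale $a^{1/2}$.

Bishop and Del Moral [7] computed the matrices $\mathbb E[(\mathcal W-P)^n]$ for a single column with any covariance. They derived Loewner and Laplace estimates from their formulae, and asked for an extension to more general Wishart matrices. We consider the case where the samples may be dependent and may have different, non commuting covariances. Our aim is to obtain Loewner estimates precise enough to retain both the exponent (1) and the Tracy–Widom scale.

### 1.1 Statement of the main results

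Let $J$ be the symmetric tridiagonal matrix indexed by $j\ge0$ with
$$J(j,j)=(b+4j-1)\,1_{j\ge1},\qquad J(j,j+1)=\sqrt{(a+2j)(b+2j+1)},$$
and let $\mu_n:=J^n(0,0)$. These are the central moments of an associated Laguerre distribution [2]. For example, $\mu_1=0$, $\mu_2=a(b+1)$ and $\mu_3=a(b+1)(b+3)$.

**Theorem 1.1.** *For every nonzero centered Gaussian matrix $Y$ with $v(Y)\le1$ and every $n\ge1$,*
$$-\frac{\mu_n}{a}\,P\;\le\;\mathbb E[(\mathcal W-P)^n]\;\le\;\frac{\mu_n}{a}\,P. \tag{2}$$
*Moreover, for every $x\ge\lambda_+$,*
$$\mathbb P(\lambda_{\max}(\mathcal W)\ge x)\le\mathbb P(\|\mathcal W-P\|\ge x-a)\le2\rho\,e^{-I_{a,b}(x)}. \tag{3}$$

The proof is in section 3. When $\mathcal W$ is a chi-square variable, the upper bound in (2) is an equality for all $n$. White Wishart matrices show that the exponent in (3) cannot be multiplied by any constant larger than one. For $a\ge b$ and $0\le y\le1$, bounding the integrand in (1) from below gives
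$$\mathbb P\left(\|\mathcal W-P\|\ge b+(2+y)\sqrt{ab}\right)\le2\rho\,\exp\left(-\tfrac{2}{15}\,b\,y^{3/2}\right). \tag{4}$$

For an inhomogeneous model the true edge may lie well below $\lambda_+$. The next two results are centered at the true edge and allow a nonzero mean. We state them for a random matrix $H\in\mathbb S_r$. Central and non central Wishart matrices are covered by taking
$$H=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},\qquad\text{so that}\qquad\lambda_{\max}(H)^2=\lambda_{\max}(YY'). \tag{5}$$
Put $A:=\mathbb E(H)$ and $v:=v(H)$. For $B\in\mathbb S_r$ and positive definite $Z$, define
$$S(B):=\mathbb E[(H-A)B(H-A)],\qquad\lambda(Z):=\lambda_{\max}\left(A+Z^{-1}+S(Z)\right),\qquad\lambda_\star:=\inf_{Z>0}\lambda(Z).$$
By Lehner's formula [19], $\lambda_\star$ is the top of the spectrum of the free semicircular model with the mean and covariance of $H$. The proofs do not use this interpretation.

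**Theorem 1.2.** *Let $H=A+H_1+\dots+H_N$ with $v>0$. Assume that the $H_i\in\mathbb S_r$ are independent, centered and square integrable, and that $H_i\le R\,I$ almost surely. Fix $Z>0$ and set*
$$s:=\|S(Z)\|,\qquad\varepsilon:=v^2\|Z\|+R .$$
*Then, for $0\le p<2/\varepsilon$ and $t\ge0$,*
$$\mathbb E\left(e^{pH}\right)\le\exp\left(p\,\lambda(Z)+\frac{s\,\varepsilon^2p^3}{12-3\varepsilon^2p^2}\right)I, \tag{6}$$
$$\mathbb P\left(\lambda_{\max}(H)\ge\lambda(Z)+t\right)\le r\,\exp\left(-\frac43\,\frac{t^{3/2}}{\varepsilon\sqrt{s+t}}\right). \tag{7}$$
*Both estimates hold with $R=0$ for every Gaussian $H\in\mathbb S_r$ with $v>0$.*

The proof is in section 4. For the Gaussian orthogonal ensemble (GOE) with $\mathbb E(H^2)=I$, the choice $Z=I$ gives $\lambda(Z)=2$, $s=1$ and $\varepsilon=2/(r+1)$. The large deviation rate of this ensemble at $2+t$ is $\frac12\int_2^{2+t}\sqrt{y^2-4}\,dy$ [6], which is equivalent to $\frac23t^{3/2}$ as $t\to0$. So the constant $4/3$ is optimal.

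A two-sided estimate at this scale needs an assumption, since an outlying eigenvalue can have Gaussian fluctuations of order $v$. Given $\kappa\ge1$, we say that the edge of $H$ is *$\kappa$-regular* if there are matrices $Z$ and $\Gamma$, both between $\kappa^{-1}I$ and $\kappa I$, such that
$$A+Z^{-1}+S(Z)=\lambda_\star I,\qquad S(Z\Gamma Z)=\Gamma. \tag{8}$$
These are the first order conditions for the infimum defining $\lambda_\star$, with a well conditioned solution. Every centered $H$ with $\mathbb E(H^2)=I$ satisfies them, with $Z=\Gamma=I$ and $\lambda_\star=2$. Further examples are given in the appendix.

**Theorem 1.3.** *Let $H\in\mathbb S_r$ be Gaussian with a $\kappa$-regular edge. There is a constant $C$, depending only on $\kappa$, such that for $Cv^{4/3}\le t\le1$,*
$$\mathbb P(\lambda_{\max}(H)\ge\lambda_\star+t)\le C\,rv^2\exp\left(-\frac{t^{3/2}}{Cv^2}\right), \tag{9}$$
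$$\mathbb P(\lambda_{\max}(H)\le\lambda_\star-t)\le\frac{Cv^2}{r\,t^3}. \tag{10}$$
*If $\delta:=v^2\log(e+rv^2)\le1$, then also*
$$\mathbb E\left[(\lambda_{\max}(H)-\lambda_\star)^2\right]\le C\,\delta^{4/3}. \tag{11}$$

The tail bounds are proved in section 5, and (11) in the appendix. When $v^2=O(1/r)$, estimate (11) gives $\mathrm{Var}\,\lambda_{\max}(H)=O(r^{-4/3})$. This is the order for the GOE, with no logarithmic loss. For a direct sum of independent GOE blocks of equal size, the factor $rv^2$ is comparable to the number of blocks.

We do not obtain a limit law. We also do not claim that the decay in (10), or the dependence on $R$ in (7), is optimal.

### 1.2 Some notation

A centered Gaussian matrix can be written as $\sum_kg_kA_k$, with finitely many independent standard normal variables $g_k$. Its parameter $v(\cdot)$ is at most $v$ exactly when
$$\sum_k\langle A_k,B\rangle_F^2\le v^2\|B\|_F^2\quad\text{for all }B. \tag{12}$$
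By duality, this is equivalent to $\|\sum_kc_kA_k\|_F^2\le v^2\sum_kc_k^2$ for all real $c_k$.

For random vectors we write $(\psi,\phi):=\mathbb E\langle\psi,\phi\rangle$, $\|\psi\|^2:=(\psi,\psi)$ and $\|\psi\|_B^2:=(\psi,B\psi)$. Deterministic vectors are identified with constant functions.

A vector valued polynomial $\psi(g)$ has an orthogonal expansion $\sum_m\psi_m$, where $\psi_m$ is a combination of Hermite polynomials of total degree $m$. We call $m$ the *level*. The derivative $\partial_k$ lowers the level by one, and its adjoint $\partial_k^*=g_k-\partial_k$ raises it by one. We have $\partial_k\partial_l^*=\partial_l^*\partial_k+1_{k=l}$. The operator $\mathcal N:=\sum_k\partial_k^*\partial_k$ multiplies level $m$ by $m$.

## 2 Some preliminary results

### 2.1 An exchange inequality

**Lemma 2.1.** *Under (12), for every $B\ge0$ and all vectors $x_k$,*
$$\Big|\sum_{k,l}\langle A_kx_l,BA_lx_k\rangle\Big|\le v^2\|B\|\sum_k|x_k|^2 .$$

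*Proof.* Replacing $A_k$ by $B^{1/2}A_k$ reduces the claim to $B=I$. Put $T(i,j,j'):=\sum_kA_k(i,j)\,x_k(j')$. The sum to be estimated equals $\sum_{i,j,j'}T(i,j,j')\,T(i,j',j)$. By the Cauchy–Schwarz inequality, its absolute value is at most
$$\sum_{i,j,j'}T(i,j,j')^2=\sum_{j'}\Big\|\sum_kx_k(j')A_k\Big\|_F^2\le v^2\sum_k|x_k|^2.\qquad\blacksquare$$

**Lemma 2.2.** *Assume (12) and let $\ell:=\sum_kA_k\partial_k^*$. For $B\ge0$,*
$$\ell^*B\ell=\sum_kA_k'BA_k+K_B,$$
*where $K_B$ is symmetric, preserves levels, and satisfies $\pm K_B\le v^2\|B\|\,\mathcal N$.*

*Proof.* The commutation relation gives $K_B=\sum_{k,l}A_k'BA_l\,\partial_l^*\partial_k$. Therefore
$$(\psi,K_B\psi)=\sum_{k,l}(A_k\partial_l\psi,\,BA_l\partial_k\psi).$$
Apply lemma 2.1 with $x_k=\partial_k\psi$ and take expectations. $\blacksquare$

### 2.2 A scalar Laplace estimate

**Lemma 2.3.** *Let $k(\theta):=a/\theta+b/(1-\theta)$. For $0<\theta_1<\theta_2<1$ and $t=(\theta_2-\theta_1)/2$,*
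$$\sum_{n\ge0}\frac{t^n}{n!}\,\mu_n\le\exp\left(-at+\frac12\int_{\theta_1}^{\theta_2}k(\theta)\,d\theta\right).$$
*Moreover, $I_{a,b}(x)=\frac12\int_0^1(x-k(\theta))_+\,d\theta$ for $x\ge\lambda_+$.*

*Proof.* Let $Q$ be the tridiagonal matrix with
$$Q(j,j)=a+J(j,j),\qquad Q(j,j+1)=a+2j,\qquad Q(j+1,j)=b+2j+1 .$$
A closed path crosses each edge equally often in both directions, so $(Q-aI)^n(0,0)=\mu_n$. For $0\le\tau\le t$, set $\theta(\tau):=\theta_2-2\tau$ and
$$u_\tau(j):=\left(\frac{1-\theta(\tau)}{\theta(\tau)}\right)^j\exp\int_0^\tau k(\theta(y))\,dy .$$
Since $Q(j,j)\le(a+2j)+(b+2j)$ and $Q(j,j-1)\le b+2j$, we have
$$(Qu_\tau)(j)\le\left(\frac{a+2j}{\theta(\tau)}+\frac{b+2j}{1-\theta(\tau)}\right)u_\tau(j)=\partial_\tau u_\tau(j).$$
The same inequality holds for the restriction $Q_M$ of $Q$ to $\{0,\dots,M\}$. The entries of $e^{\tau Q_M}$ are nonnegative, so
$$e^{tQ_M}(0,0)\le(e^{tQ_M}u_0)(0)\le u_t(0).$$
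Letting $M\to\infty$ proves the first claim.

The function $k$ is convex with minimum $\lambda_+$. For $x>\lambda_+$, the set $\{k<x\}$ is the interval between the roots of $x\theta^2-(x+a-b)\theta+a$. Its length is $\sqrt{(x-\lambda_+)(x-\lambda_-)}/x$. Integrating in $x$ proves the second claim. $\blacksquare$

### 2.3 Comparisons with existing literature

For independent and identically distributed samples, the moment calculus of [7] was continued in [8]. Koltchinskii and Lounici [17] found the order of $\mathbb E\|\mathcal W-P\|$ in that setting. Han [15] obtained the bound $2\sqrt{ab}+b$ with relative error $O(b^{-1/2})$. For $a\ge b$, estimate (4) has relative error of order $(\log(2\rho)/b)^{2/3}$ whenever this is small, and it requires neither independence nor a common distribution. Loewner bounds on the Laplace transform of Gaussian Kronecker models go back to Haagerup and Thorbjørnsen [14].

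Let $\sigma^2=\|S(I)\|$. Bandeira, Boedihardjo and van Handel [3] compare a general Gaussian matrix with its free model, with error $v^{1/2}\sigma^{1/2}(\log r)^{3/4}$. Two-sided versions appear in [4]. For bounded independent summands, [10] adds the error $R^{1/3}\sigma^{2/3}(\log r)^{2/3}+R\log r$. These results control the whole spectrum and need no regularity, while ours concern the upper edge. For $A=0$ and $Z=I/\sigma$, the deviation from $2\sigma$ in (7) is of order
$$\sigma^{1/3}(\varepsilon\log r)^{2/3}+\varepsilon\log r,\qquad\varepsilon=v^2/\sigma+R .$$
A one-sided bound on the summands is also the hypothesis of Tropp's comparison theorems [21].

The closest method is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [5]. They represent a Gaussian matrix by creation and annihilation operators and bound trace moments by norms of truncated operators. They obtain both $2\sigma$ and the free norm as leading terms. We claim no novelty for this representation, or for estimates of the type of lemma 2.2. For $\sigma=1$, bounding each of $n$ factors by its norm at the highest level costs a factor $\exp(Cn^2v^2)$, which locates the edge only to order $v$. By following the level along the product, we obtain instead the cubic term in (6).

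The closest result is that of Brailovskaya and van Handel [9]. They prove upper tail bounds at the Tracy–Widom scale for centered matrices with independent entries and any variance pattern. Their moment comparison is exact, but it relies on independence. For the classical ensembles, see Ledoux and Rider [18]. Alt, Erdős, Krüger and Schröder [1] prove edge rigidity up to a factor $r^\epsilon$, and edge universality, for correlated mean field matrices under flatness and conditions on the correlations. To our knowledge, nonasymptotic bounds at this scale under a condition on $v$ alone, in place of independence or decay of correlations, are new.

Three further devices are borrowed. The effective rank enters as in Minsker [20]. The exponential weight of section 4 is in the spirit of Davies [11]. The use of Chebyshev polynomials at a spectral edge follows Feldheim and Sodin [12].

## 3 Central matrix moments

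This section proves theorem 1.1. Write $Y=\sum_kg_kA_k$ and set
$$\mathcal A:=\sum_kA_k'\partial_k^*,\qquad\mathcal B:=\sum_kA_k\partial_k^* .$$
Multiplication by $Y'$ is the operator $\mathcal A+\mathcal B^*$, and multiplication by $Y$ is $\mathcal B+\mathcal A^*$.

By lemma 2.2, the restrictions of $\mathcal A$ and $\mathcal B$ to level $m$ have norms at most $\sqrt{a+m}$ and $\sqrt{b+m}$. The same lemma gives $\mathcal A^*\mathcal A=P+K$ with $\pm K\le\mathcal N$. Hence
$$\mathcal W-P=\mathcal B\mathcal A+(\mathcal B\mathcal B^*+K)+(\mathcal B\mathcal A)^* .$$
The first term maps level $2j$ to level $2j+2$ with norm at most $J(j,j+1)$, and the last term is its adjoint. The middle term preserves levels and vanishes on level $0$. On level $2j\ge2$, its norm is at most $(b+2j-1)+2j=J(j,j)$.

Fix $e\in\mathbb R^r$ and put $w^2:=\langle e,Pe\rangle/a$. The vector $(\mathcal W-P)e=\mathcal B\mathcal Ae$ lies in level $2$. Since $\|\mathcal Ae\|^2=aw^2$, its norm is at most $w\,J(1,0)$. Induction on $n\ge1$ gives
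$$\big\|\left((\mathcal W-P)^ne\right)_{2j}\big\|\le w\,J^n(j,0).$$
For $n\ge2$ we deduce
$$\big|\langle e,\mathbb E[(\mathcal W-P)^n]e\rangle\big|=\big|\left((\mathcal W-P)e,\,(\mathcal W-P)^{n-1}e\right)\big|\le w^2J(0,1)\,J^{n-1}(1,0)=w^2\mu_n .$$
The case $n=1$ is trivial, so (2) holds.

The first inequality in (3) follows from $P\le aI$. For the second we may assume $x>\lambda_+$. Let $\theta_1<\theta_2$ be the roots of $k(\theta)=x$, and put
$$t:=\frac{\theta_2-\theta_1}{2},\qquad\alpha:=\sum_{n\ge0}\frac{t^{2n}\mu_{2n}}{(2n)!},\qquad\beta:=\cosh\left(t(x-a)\right).$$
By (2), we have $\mathbb E\,\mathrm{Tr}\left[\cosh(t(\mathcal W-P))-I\right]\le\rho(\alpha-1)$. Markov's inequality gives
$$\mathbb P(\|\mathcal W-P\|\ge x-a)\le\min\left(1,\ \rho\,\frac{\alpha-1}{\beta-1}\right)\le\rho\,\frac\alpha\beta .$$
For the last step, consider separately $\alpha\le\beta$ and $\alpha>\beta$, and recall that $\rho\ge1$. All the $\mu_n$ are nonnegative, so lemma 2.3 yields
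$$\frac\alpha\beta\le2\exp\left(-\frac12\int_{\theta_1}^{\theta_2}(x-k(\theta))\,d\theta\right)=2e^{-I_{a,b}(x)}.\qquad\blacksquare$$

## 4 A matrix Laplace estimate

This section proves theorem 1.2.

### 4.1 Independent summands with finitely many values

Assume first that each $H_i$ takes finitely many values. We work in the finite dimensional space of $\mathbb R^r$-valued functions of $(H_1,\dots,H_N)$. Let $E_i$ denote integration over $H_i$. In this section only, put
$$\mathcal N:=\sum_i(1-E_i),\qquad\ell:=\sum_iH_iE_i,\qquad\mathcal D:=\sum_i(1-E_i)H_i(1-E_i).$$
Since $E_iH_iE_i=0$, multiplication by $H$ is the operator $A+\ell+\ell^*+\mathcal D$. The operator $\ell$ raises the eigenvalue of $\mathcal N$ by one. The operator $\mathcal D$ commutes with $\mathcal N$ and satisfies $\mathcal D\le R\,\mathcal N$.

**Lemma 4.1.** *We have $\ell^*Z\ell\le S(Z)+v^2\|Z\|\,\mathcal N$.*

*Proof.* For each $i$, choose an orthonormal basis of the centered real functions of $H_i$. List all these functions as $(h_k)$, where $h_k$ is a function of $H_{i(k)}$. Then $H-A=\sum_kh_kA_k$, with symmetric matrices $A_k$ that satisfy (12).

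Given $\psi$, let $x_k:=E_{i(k)}(h_k\psi)$. Then
$$(1-E_i)\psi=\sum_{i(k)=i}h_kx_k,\qquad\sum_k\|x_k\|^2=(\psi,\mathcal N\psi).$$
For $i\ne j$,
$$(H_iE_i\psi,\,ZH_jE_j\psi)=\sum_{i(k)=i,\ i(l)=j}(A_kx_l,\,ZA_lx_k).$$
Indeed, after integration over $H_i$ and $H_j$, the term $(k,l)$ on either side equals $(A_kE_ix_l,\,ZA_lE_jx_k)$.

For the diagonal terms, set $S_i:=\mathbb E(H_iZH_i)$. Then
$$(H_iE_i\psi,\,ZH_iE_i\psi)=(E_i\psi,S_iE_i\psi)=(\psi,S_i\psi)-\sum_{i(k)=i(l)=i}\|A_kx_l\|_Z^2 .$$
Summing over $i$ and $j$, we obtain
$$(\ell\psi,Z\ell\psi)=(\psi,S(Z)\psi)+\sum_{k,l}(A_kx_l,\,ZA_lx_k)-\frac12\sum_{i(k)=i(l)}\|A_kx_l+A_lx_k\|_Z^2 .$$
Drop the last sum and apply lemma 2.1. $\blacksquare$

### 4.2 A time dependent weight

Let $T:=p/2$. For $0\le\tau\le T$, define $\alpha(\tau)\ge0$ by $\tanh\alpha(\tau)=\varepsilon(T-\tau)$. Then $\alpha'=-\varepsilon\cosh^2\alpha$ and $\alpha(T)=0$. For a unit vector $e$, set
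$$\phi_\tau:=\exp(\alpha(\tau)\mathcal N)\exp(\tau H)\,e .$$
Thus $\phi_0=e$ and $\|\phi_T\|^2=\langle e,\mathbb E(\exp(pH))\,e\rangle$.

Conjugation by $\exp(\alpha\mathcal N)$ multiplies $\ell$ by $\exp(\alpha)$ and $\ell^*$ by $\exp(-\alpha)$. Therefore
$$\frac12\,\partial_\tau\|\phi\|^2=(\phi,(\alpha'\mathcal N+A+\mathcal D)\phi)+2\cosh\alpha\;(\phi,\ell\phi).$$
The last term is at most $\|\phi\|_{Z^{-1}}^2+\cosh^2\alpha\,\|\ell\phi\|_Z^2$. By lemma 4.1,
$$\frac12\,\partial_\tau\|\phi\|^2\le\left(\lambda(Z)+s\sinh^2\alpha\right)\|\phi\|^2+\left(\alpha'+R+v^2\|Z\|\cosh^2\alpha\right)(\phi,\mathcal N\phi).$$
The coefficient of $(\phi,\mathcal N\phi)$ is nonpositive by the choice of $\alpha$. Moreover,
$$\int_0^T\sinh^2\alpha(\tau)\,d\tau=\int_0^T\frac{\varepsilon^2u^2}{1-\varepsilon^2u^2}\,du\le\frac{\varepsilon^2T^3}{3(1-\varepsilon^2T^2)} .$$
Gronwall's lemma proves (6) for finitely valued summands. The argument uses only upper bounds on $\lambda(Z)$, $s$ and $\varepsilon$.

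For general summands, replace $H_i$ by its conditional expectations along finite $\sigma$-fields increasing to $\sigma(H_i)$. This preserves independence, centering and the bound $H_i\le R\,I$. By Jensen's inequality, it increases neither $S(Z)$ nor $v$. Martingale convergence and Fatou's lemma give (6).

For Gaussian $H=A+\sum_kg_kA_k$, replace each $g_k$ by a normalized sum of $n$ independent signs. Then $S$ and $v$ are unchanged, and $R=O(n^{-1/2})$. The central limit theorem and Fatou's lemma give (6) with $R=0$.

Finally, take $p=(2/\varepsilon)\sqrt{t/(s+t)}$. The second term in the exponent of (6) then equals $pt/3$. Markov's inequality applied to $\mathrm{Tr}\,e^{pH}$ bounds the probability in (7) by $r\,e^{-2pt/3}$, as claimed. $\blacksquare$

## 5 Some estimates at a regular edge

Here $H=A+\sum_kg_kA_k$ is Gaussian and satisfies (8). The constants $c,C>0$ depend only on $\kappa$ and may change from line to line. Since $\kappa^{-3}I\le Z\Gamma Z\le\kappa^3I$, the second equation in (8) gives $\kappa^{-4}I\le S(I)\le\kappa^4I$.

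### 5.1 A factorization and a variance estimate

With $\ell=\sum_kA_k\partial_k^*$, put
$$L:=\lambda_\star I-H=Z^{-1}+S(Z)-\ell-\ell^*,\qquad V:=Z\ell .$$
Lemma 2.2 gives $L=(1-V)^*Z^{-1}(1-V)-K_Z$. Hence
$$\Big|(\psi,L\psi)-\|(1-V)\psi\|_{Z^{-1}}^2\Big|\le Cv^2(\psi,\mathcal N\psi). \tag{13}$$
By the same lemma and (8), we have $V^*\Gamma V=\Gamma+K_{Z\Gamma Z}$. So $V$ is almost an isometry on low levels:
$$\big|\,\|V\psi_m\|_\Gamma-\|\psi_m\|_\Gamma\big|\le Cv^2m\,\|\psi_m\|_\Gamma. \tag{14}$$

Let $M\ge1$ be an integer with $v^2M\le1$, and let $L_M$ be the compression of $L$ to the levels $0,\dots,M$. Given an orthonormal basis $(e_i)$ of $\mathbb R^r$, define a probability measure $\nu_M$ by
$$\int f\,d\nu_M=\frac1r\sum_i(e_i,f(L_M)e_i).$$
Since $L^je_i=L_M^je_i$ for $j\le M$,
$$\mathbb E\,\mathrm{Tr}f(L)=r\int f\,d\nu_M\quad\text{for polynomials of degree at most }2M. \tag{15}$$
By (13) and (14), the spectrum of $L_M$ lies in $[-C_0v^2M,\,C_0]$, for a constant $C_0\ge1$ that we now fix.

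**Lemma 5.1.** *If $f$ is a polynomial of degree at most $M$ and $v^2M\le\tau\le1$, then*
$$\mathrm{Var}\,\mathrm{Tr}f(L)\le C\,rv^2\,\tau^{-1/2}\int(|x|+\tau)\,f'(x)^2\,\nu_M(dx).$$

*Proof.* Let $\psi$ have degree at most $M$. Put $y_m:=\|\psi_m\|_\Gamma$, with $\psi_{-1}=0$. By (14),
$$|y_m-y_{m-1}|\le\|\psi_m-V\psi_{m-1}\|_\Gamma+Cv^2M\,y_{m-1}.$$
Hardy's inequality states that $\sum_{m\ge0}y_m^2/(m+1)^2\le4\sum_{m\ge0}(y_m-y_{m-1})^2$. Together with (13), it gives
$$(\psi,(\mathcal N+1)^{-2}\psi)\le C\,(\psi,(L+C\tau)\psi).$$
Since $(m+1)^{-1}\le\tau^{1/2}+\tau^{-1/2}(m+1)^{-2}$, we obtain
$$(\psi,(\mathcal N+1)^{-1}\psi)\le C\tau^{-1/2}(\psi,(L+C\tau)\psi). \tag{16}$$

For a scalar polynomial $\Phi$, the Hermite expansion gives
$$\mathrm{Var}\,\Phi=\sum_k\|(\mathcal N+1)^{-1/2}\partial_k\Phi\|^2 .$$
For $\Phi=\mathrm{Tr}f(L)$ we have $\partial_k\Phi=-\langle A_k,f'(L)\rangle_F$. Apply $(\mathcal N+1)^{-1/2}$ to each entry of $f'(L)$ and use (12). This yields
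$$\mathrm{Var}\,\mathrm{Tr}f(L)\le v^2\sum_i\left(f'(L)e_i,\,(\mathcal N+1)^{-1}f'(L)e_i\right).$$
Now apply (16) and (15). $\blacksquare$

### 5.2 A square root law

**Lemma 5.2.** *There is a constant $C_1\ge C_0$ such that, with $t_M:=C_1\max(v^2M,M^{-2})$, every $t\in[t_M,1]$ satisfies*
$$\nu_M([-t,t])\ge c\,t^{3/2},\qquad\int(1+|x|/t)^{-2}\,\nu_M(dx)\le C\,t^{3/2}.$$

*Proof.* Let $t_0:=C'\max(v^2M,M^{-2})$, with $C'\ge2C_0$ large enough. Put $G(t):=\int(x+t)^{-1}\nu_M(dx)$ and $z:=\mathrm{Tr}(Z)/r$. We first show that
$$c\sqrt t\le z-G(t)\le C\sqrt t\qquad(t_0\le t\le1). \tag{17}$$
Both bounds use the formula
$$(e,(L_M+t)^{-1}e)=\sup_{\deg\psi\le M}\left[2(e,\psi)-(\psi,(L+t)\psi)\right], \tag{18}$$
where $e$ is a unit vector.

For the upper bound in (17), take $n:=\lceil t^{-1/2}\rceil\le M$ and
$$\psi:=\sum_{0\le m<n}(1-m/n)\,V^mZe .$$
We have $v^2n\le t$ and $v^2n^2\le2$. So (14) gives $\|V^mZe\|\le C$ for $m\le n$. These vectors lie in different levels, and
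$$(1-V)\psi=Ze-\frac1n\sum_{1\le m\le n}V^mZe .$$
By (13), the bracket in (18) is at least
$$\langle e,Ze\rangle-C/n-C(t+v^2n)\,n\ \ge\ \langle e,Ze\rangle-C\sqrt t .$$

For the lower bound, let $Z_\eta:=Z-\eta Z\Gamma Z$ with $\eta=c\sqrt t$. For small $c$ we have $Z/2\le Z_\eta\le Z$, and
$$Z_\eta^{-1}\le Z^{-1}+\eta\Gamma+2\eta^2\Gamma Z\Gamma,\qquad S(Z_\eta)=S(Z)-\eta\Gamma .$$
The terms of first order cancel, so $Z_\eta^{-1}+S(Z_\eta)\le Z^{-1}+S(Z)+(t/2)I$. By lemma 2.2, for $\deg\psi\le M$,
$$(\psi,(L+t)\psi)\ge\|(1-Z_\eta\ell)\psi\|_{Z_\eta^{-1}}^2+(t/2-\kappa v^2M)\|\psi\|^2\ge\langle\psi_0,Z_\eta^{-1}\psi_0\rangle .$$
Hence (18) is at most $\langle e,Z_\eta e\rangle\le\langle e,Ze\rangle-c\sqrt t$. Averaging over $e=e_i$ proves (17).

For $t_0\le t\le1/2$, it follows that
$$\int\frac{t\,\nu_M(dx)}{(x+t)(x+2t)}=G(t)-G(2t)\le C\sqrt t .$$
This is the second claim of the lemma, which is trivial for $t>1/2$.

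For the first claim, (17) provides a constant $B>1$ such that $G(t)-G(Bt)\ge\sqrt t$ for $t_0\le t\le1/B$. The support of $\nu_M$ lies above $-t/2$. So, for $B'\ge B$,
$$\sqrt t\le\frac2t\,\nu_M([-B't,B't])+Bt\int_{x>B't}x^{-2}\,\nu_M(dx).$$
By the second claim, the last term is at most $CB\sqrt{t/B'}$. For a large constant $B'$ we obtain $\nu_M([-B't,B't])\ge t^{3/2}/4$. Take $C_1:=B'C'$. $\blacksquare$

### 5.3 The tail estimates

Let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and set
$$q_n(x):=\frac1n\,U_{n-1}(1-x/C_0)=\prod_{1\le j<n}(1-x/x_j),\qquad x_j:=2C_0\sin^2\frac{j\pi}{2n}.$$
The zeros satisfy $2C_0j^2/n^2\le x_j\le5C_0j^2/n^2$. We check in the appendix that
$$|q_n(x)|\le C(1+n^2|x|)^{-1/2},\qquad|q_n'(x)|\le Cn^2\qquad(-n^{-2}\le x\le C_0). \tag{19}$$
In both proofs below, $C_2v^{4/3}\le t\le1$ with $C_2$ large enough.

**Proof of (9).** Put $\tau:=t/2$, $M:=\lfloor\tau/(C_1v^2)\rfloor$ and $n:=\lfloor M/6\rfloor$. For large $C_2$ we have $t_M\le\tau$, $n^2\tau\ge1$ and $n\ge ct/v^2$.

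On the negative half line, $q_n$ is decreasing and at least one. Together with (19), this gives
$$|q_n(x)|\le Cq_n(-\tau)(1+|x|/\tau)^{-1/2}$$
on the support of $\nu_M$. If $\lambda_{\max}(H)\ge\lambda_\star+t$, then $\mathrm{Tr}\,q_n(L)^6\ge q_n(-t)^6$. By (15) and lemma 5.2, this event has probability at most
$$C\,r\,t^{3/2}\left(\frac{q_n(-\tau)}{q_n(-t)}\right)^6=C\,r\,t^{3/2}\prod_{1\le j<n}\left(\frac{x_j+t/2}{x_j+t}\right)^6 .$$
Each ratio is at most one, and it is at most $3/4$ when $x_j\le t$. There are at least $cn\sqrt t-1$ such zeros. The probability is therefore at most $C\,r\,t^{3/2}\exp(-ct^{3/2}/v^2)$. Absorbing the factor $t^{3/2}/v^2$ into the exponential proves (9). $\blacksquare$

**Proof of (10).** Put $M:=\lceil v^{-2/3}\rceil$, so that $t_M\le2C_1v^{4/3}$. For a constant $B\ge1$ to be chosen, set $n:=\lceil Bt^{-1/2}\rceil$ and $\tau:=n^{-2}$. Then $t/(4B^2)\le\tau\le t/B^2$.

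By (19) and $q_n(0)=1$, we have $q_n\ge1/2$ on $[-c_1\tau,c_1\tau]$, where $c_1\in(0,1]$ depends only on $\kappa$. Given $B$, we take $C_2$ so large that $6n\le M$ and $t_M\le c_1\tau$. Consider the polynomial
$$f(x):=(1-x/t)\,q_n(x)^6 .$$
Lemma 5.2 and (19) give, with constants independent of $B$,
$$\int q_n^6\,d\nu_M\ge c\,\tau^{3/2},\qquad\int|x|\,q_n(x)^6\,\nu_M(dx)\le C\,\tau^{5/2}.$$
Fixing $B$ large enough, we deduce from (15) that
$$\mathbb E\,\mathrm{Tr}f(L)\ge c\,r\,\tau^{3/2}.$$

On the support of $\nu_M$, estimate (19) also gives $|f'(x)|\le C\tau^{-1}(1+|x|/\tau)^{-3/2}$. By lemma 5.2,
$$\int(|x|+\tau)\,f'(x)^2\,\nu_M(dx)\le C\tau^{1/2}.$$
Lemma 5.1 now shows that $\mathrm{Var}\,\mathrm{Tr}f(L)\le C\,rv^2$.

If $\lambda_{\max}(H)\le\lambda_\star-t$, every eigenvalue of $L$ is at least $t$, so $\mathrm{Tr}f(L)\le0$. By Chebyshev's inequality, this event has probability at most $Cv^2/(r\tau^3)\le Cv^2/(rt^3)$. $\blacksquare$

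## Appendix

### Proof of (19)

For $0\le x\le C_0$, write $1-x/C_0=\cos\theta$. Then $q_n(x)=\sin(n\theta)/(n\sin\theta)$ and $\sin^2\theta\ge x/C_0$. Hence $|q_n(x)|\le\min\big(1,\sqrt{C_0/(n^2x)}\big)$.

For $-n^{-2}\le x\le0$, the product formula gives $1\le q_n(x)\le\exp\big(n^{-2}\sum_jx_j^{-1}\big)\le C$.

The derivative bound follows from Markov's polynomial inequality: a polynomial $q$ of degree at most $n$ satisfies $\sup|q'|\le2n^2l^{-1}\sup|q|$ on any interval of length $l$. $\blacksquare$

### Proof of (11)

The assumption $\delta\le1$ implies $v\le1$. For $t\ge1$, estimate (7) bounds the upper tail by $r\,e^{-ct/v^2}\le C\,rv^2e^{-ct/(2v^2)}$. Combining this with (9), we find that for $t\ge C\delta^{2/3}$,
$$\mathbb P(\lambda_{\max}(H)\ge\lambda_\star+t)\le C\exp\left(-c\min(t,t^{3/2})/v^2\right).$$
Integration gives $\mathbb E(\lambda_{\max}(H)-\lambda_\star)_+^2\le C\delta^{4/3}$.

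Now let $\Delta:=(\lambda_\star-\lambda_{\max}(H))_+$. We have $\Delta\le|\mathrm{Tr}(L)|/r\le C+|\xi|$, where $\xi:=\mathrm{Tr}(H-A)/r$ satisfies $\mathbb E\xi^2\le v^2/r$. If $C_2v^{4/3}>1$, this already gives $\mathbb E\Delta^2\le Cv^{8/3}$. Otherwise (10) yields
$$\mathbb E\Delta^2\le\mathbb E\min(\Delta,1)^2+C\,\mathbb P(\Delta\ge1)+2v^2/r\le C\left(v^{8/3}+v^{2/3}/r\right).$$
By (12), we have $\kappa^{-4}\le\|S(I)\|\le rv^2$. So $\mathbb E\Delta^2\le Cv^{8/3}$ in both cases. $\blacksquare$

### Examples of regular edges

Suppose that (8) holds with some number $\lambda$ in place of $\lambda_\star$. The convex function
$$B\mapsto\mathrm{Tr}\left[Z\Gamma Z\left(A+B^{-1}+S(B)\right)\right]$$
has gradient $-\Gamma+S(Z\Gamma Z)=0$ at $B=Z$. Thus $\lambda(B)\ge\lambda$ for all $B>0$, and $\lambda=\lambda_\star$.

*Isotropic Wishart matrices.* Let $Y$ be centered, with $\mathbb E(YY')=aI$ and $\mathbb E(Y'Y)=bI$. Apply (5) to $Y/\sqrt a$. Then (8) holds with
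$$Z=\mathrm{diag}\left(\sqrt{a/b}\;I,\ I\right),\qquad\Gamma=I,\qquad\lambda_\star=1+\sqrt{b/a}.$$
So $\kappa$ depends only on $a/b$. This includes independent samples whose covariances have equal traces and sum to a multiple of $I$, whether or not they commute.

*Flat models with a mean.* Suppose that $\|A\|\le K$ and that, for all $B\ge0$,
$$K^{-1}\,\frac{\mathrm{Tr}B}{r}\,I\le S(B)\le K\,\frac{\mathrm{Tr}B}{r}\,I .$$
Suppose also that $\lambda(\cdot)$ has a minimizer $Z$ with $\|Z\|\le K$. Optimality provides a matrix $D\ge0$ of trace $r$, supported on the top eigenspace of $A+Z^{-1}+S(Z)$, with $D=ZS(D)Z$. The matrix $\Gamma:=S(D)$ lies between $K^{-1}I$ and $KI$. Hence $D$ is invertible, and (8) follows. Finally, $Z^{-1}\le\lambda(I)I-A\le(3K+1)I$. The edge is therefore $(3K+1)$-regular.
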